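\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tp}{\operatorname{top}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Square-Root Threshold for Proper Fourier-Sparse Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a signal on $[-1,1]$ is within $L^2$ distance $\eta$ of a sum of $k$ sinusoids whose coefficients have $\ell_1$ norm at most one. Liu, Li and Moitra showed how to fit it efficiently, away from the endpoints, with $\wt O(k)$ frequencies and error $\wt O(\eta)$. We determine what is lost when only $k$ frequencies are allowed. For frequencies of size $O(k)$, with no separation assumption, we give a randomized $\poly(k,\log 1/\eta)$ time algorithm that outputs $k$ real frequencies and has error $2^{O(k)}\sqrt\eta$. Both factors are optimal for this running time unless $\mathsf{NP}=\mathsf{RP}$. For every fixed $\delta>0$, error $2^{\poly(k)}\eta^{1/2+\delta}$ is hard to achieve even with $k+k^{1-\delta}$ frequencies, and error $2^{ck}\eta^{\delta}$ is hard to achieve with $k$ frequencies, for some $c=c(\delta)>0$. The hard instances have exponentially small $\eta$, and both lower bounds also hold for model selection.
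\end{abstract}

\section{Introduction}

Efficient algorithms for fitting a sparse model often return more components than the model has. How much accuracy must be given up to remove the surplus? We study this question for Fourier-sparse signals. A function is \emph{$k$-sparse} if it has the form
\[
\M(t)=\sum_{l=1}^k a_l e^{i\theta_l t},\qquad \theta_l\in\R,\quad a_l\in\C .
\]
As in Liu, Li and Moitra \cite{LLM}, it is \emph{$(k,1)$-simple} if also $\sum_l|a_l|\le1$. We can query a function $f$ on $[-1,1]$, and we are promised that $\norm{f-\M}_2\le\eta$ for some $(k,1)$-simple $\M$ with frequencies in $[-F,F]$. Here $\norm\cdot_2$ is the norm of $L^2[-1,1]$. The frequencies may be arbitrarily close to each other.

Theorem 1.3 of \cite{LLM} finds an $\wt O(k)$-sparse function with error $\wt O(\eta)$ on any fixed smaller interval, in $\poly(k,\log F,\log1/\eta)$ time. The notation hides powers of $\log(k/\eta)$. That paper asks whether the sparsity can be improved, both for this problem and for Gaussian mixtures, and conjectures that learning and model selection become hard when the number of components is not relaxed.

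We settle the Fourier version of this conjecture in a quantitative form. With $k$ frequencies, and for $F=4k$, the error attainable in polynomial time is $2^{\Theta(k)}\sqrt\eta$ unless $\mathsf{NP}=\mathsf{RP}$, in the sense of the three theorems below. We make no claim about Gaussian mixtures.

\subsection{Interpolation with exactly $k$ frequencies}

\begin{theorem}\label{thm:alg}
Let $k,F\ge1$ and $0<\eta<1$ be given. Assume $\norm{f-\M}_2\le\eta$, where $\M$ is $(k,1)$-simple with frequencies in $[-F,F]$. There is an algorithm that makes $2k+1$ queries to $f$, runs in $\poly(k,\log F,\log1/\eta)$ time, and with probability $0.9$ outputs a $k$-sparse function $\wt\M$ with
\[
\norm{f-\wt\M}_2\le 2^{O(k)}(1+F/k)^{2k}\sqrt\eta .
\]
\end{theorem}

The exponent of $\eta$ does not depend on $k$, although clustered frequencies are determined by the data only to accuracy $\eta^{O(1/k)}$. The output need not have bounded coefficients.

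\subsection{Lower bounds for interpolation and model selection}

In the next two theorems the input consists of $k$ in unary, a rational $\eta\in(0,1)$, and an explicit formula for $f$ as a sum of polynomials times exponentials. In the \textsc{No} cases there is no restriction on the coefficients or on the size of the frequencies. The first theorem says that the square root cannot be improved, even with a much larger prefactor and many extra frequencies.

\begin{theorem}\label{thm:exp}
Fix $0<\delta<1/2$ and $C\ge1$. It is $\mathsf{NP}$-hard to distinguish:
\begin{itemize}
\item \textsc{Yes}: $\norm{f-\M}_2\le\eta$ for some $(k,1)$-simple $\M$ with frequencies in $[-1,1]$.
\item \textsc{No}: every $(k+k^{1-\delta})$-sparse function is at distance more than $2^{k^C}\eta^{1/2+\delta}$ from $f$, even in $L^2[-\frac12,\frac12]$.
\end{itemize}
\end{theorem}

The second says that no power of $\eta$ can be achieved without an exponential prefactor.

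\begin{theorem}\label{thm:pre}
For every $0<\delta<1$ there is $c>0$ such that it is $\mathsf{NP}$-hard to distinguish:
\begin{itemize}
\item \textsc{Yes}: $\norm{f-\M}_2\le\eta$ for some $(k,1)$-simple $\M$ with frequencies in $[-4k,4k]$.
\item \textsc{No}: $\norm{f-\wt\M}_2>2^{ck}\eta^{\delta}$ for every $k$-sparse $\wt\M$.
\end{itemize}
\end{theorem}

These are model selection problems. An interpolation algorithm would solve them with one-sided error, because we can answer its queries and compute the error of its output, to polynomially many bits, from the formula for $f$.

\begin{corollary}
Unless $\mathsf{NP}=\mathsf{RP}$, no randomized $\poly(k,\log F,\log1/\eta)$ time algorithm achieves the sparsity and error in the \textsc{No} case of either theorem.
\end{corollary}

\begin{remark}
In our hard instances $\log1/\eta$ is polynomial in $k$, and in Theorem~\ref{thm:pre} it is $\Theta(k)$. The lower bounds therefore concern the running time in the Fourier result of \cite{LLM}. They do not rule out time $\poly(k/\eta)$, or an output with $1.01k$ frequencies.
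\end{remark}

\subsection{Related work}

\paragraph{Interpolation without a frequency gap} Chen, Kane, Price and Song \cite{CKPS} gave the first efficient algorithm. Its sample complexity and running time were improved by Song, Sun, Weinstein and Zhang \cite{SSWZ} and, at constant accuracy, to $\wt O(k)$ by Cai, Chen, Shao and Wang \cite{CCSW}. None of these efficient algorithms returns a $k$-sparse function. The known algorithms that do so, with error comparable to the noise, take exponential time \cite{CP,CCSW}. We know of no published polynomial time algorithm that returns $k$ real frequencies with an error exponent independent of $k$, for general coefficients and without a gap. The lower bound of Moitra \cite{Moi} is information-theoretic and concerns recovery of the frequencies rather than of the signal.

\paragraph{Moment problems} For nonnegative weights, Gaussian quadrature gives real nodes automatically, as exploited by Wu and Yang \cite{WY}. If complex nodes are allowed, the classical method of Prony and Sylvester finds a smallest representation of exact moments efficiently \cite{BFPT}. With signed weights and real nodes one needs a real-rooted polynomial in the kernel of a Hankel matrix. This criterion is standard in the study of real binary forms \cite{Ble}, and our reductions start from it.

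\paragraph{Tools} We borrow several ideas. Controlling inverse branches through critical values and Koebe's theorem goes back at least to Smale \cite{Sma}. Our greedy choice of nodes is a weighted Leja sequence \cite{Rei}. Contour integration against a Gaussian multiplier is used in sampling theory \cite{SS}. Claim~\ref{cl:spread} is based on the generalized Laguerre inequalities \cite{Pat}.

\section{Technical overview}

If all frequencies lie in a tiny interval of length $H$, then fitting the signal to error $H^j$ amounts to matching $j$ moments of the rescaled spectrum. Any $k$ nodes can match $k$ moments, while $2k$ moments determine a measure with $k$ atoms. This suggests the exponent $1/2$.

\subsection{The algorithm}

Prony's method takes the roots of a polynomial in the kernel of a Hankel matrix. We draw a random polynomial from the approximate kernel and add a random constant of size $\sqrt\eta$. Its roots need not be real or close to the true nodes. However, the unknown polynomial that vanishes at the true nodes turns out to be small at each root, after weighting by the amplitude of that root. This lets us choose $k$ real nodes greedily.

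\subsection{Padding}

Both lower bounds begin with a moment problem that encodes \textsc{Partition}. By itself it separates the two cases by only one power of $H$. We amplify the gap by adding a large and faint signal, the \emph{pad}. The pad must be flexible: in the \textsc{Yes} case, small movements of its atoms absorb nearly all of the remaining error. It must also be rigid: in the \textsc{No} case, none of its atoms can be diverted to help with the hard instance.

For Theorem~\ref{thm:exp} the pad is a divided difference on $\ell$ nearby points. It can absorb errors in $2\ell$ moments, yet slightly more than $\ell$ moments confine its atoms. For Theorem~\ref{thm:pre} the pad is an alternating lattice of about $2m$ points, with a hole around the hard instance. Its density exceeds half the Nyquist density by a relative amount of order $\alpha$. It is flexible down to error $e^{-\alpha m}$, and already rigid at error $e^{-O(\alpha^2\log(1/\alpha)m)}$. The ratio of these exponents tends to zero with $\alpha$.

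\subsection{Notation and paper organization}

For a polynomial or Laurent polynomial $p$, let $\norm p$ be the sum of the absolute values of its coefficients. A \emph{real-rooted} polynomial is a nonzero real polynomial with no nonreal roots. Roots are counted with multiplicity. For a measure $\mu$ we write $\mu(p)=\int p\,d\mu$.

Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:base} builds the moment problem, and Sections~\ref{sec:exp} and~\ref{sec:pre} prove Theorems~\ref{thm:exp} and~\ref{thm:pre}. Section~\ref{sec:tools} collects facts about polynomials.

\section{Proper Interpolation: The Algorithm}\label{sec:alg}

In this section $\lesssim$ hides a factor $2^{O(k)}$. We first solve a moment problem. Let $\mu=\sum_{l=1}^ka_l\delta_{x_l}$ with distinct $x_l\in[-1,1]$ and $\sum|a_l|\le1$, and let $Q=\prod_l(x-x_l)$. We are given a linear functional $L$ with
\[
|L(x^j)-\mu(x^j)|\le\eta\le1\qquad(0\le j\le2k).
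\]

\subsection{Finding complex nodes}

\begin{lemma}\label{lem:complex}
With probability $0.95$ we can compute a set $Z$ of at most $k$ points in the disc $|\zeta|\le3$, and weights $c_\zeta$, such that $|c_\zeta Q(\zeta)|\lesssim\sqrt\eta$ for all $\zeta\in Z$ and
\[
\Big|\mu(p)-\sum_{\zeta\in Z}c_\zeta p(\zeta)\Big|\lesssim\sqrt\eta\,\norm p\qquad(\deg p\le2k).
\]
\end{lemma}

\begin{proof}
Give the complex polynomials $p=\sum_{j\le k}p_jx^j$ the Hilbert norm
\[
|p|_*^2=\sum_j|p_j|^2+\eta^{-2}\sum_{j<k}|L(x^jp)|^2 .
\]
Since $\mu(x^jQ)=0$, we have $|Q|_*\lesssim1$. Draw a standard complex Gaussian vector $g^0$ in this space and an independent standard complex Gaussian $\xi$, and set $g=g^0+\sqrt\eta\,\xi$. With probability $0.98$, $|g^0|_*^2\le100(k+1)$ and $|\xi|\le10$. Then
\begin{equation}\label{eq:kernel}
\norm g\lesssim1,\qquad |\mu(g^0u)|\lesssim\eta\norm u\quad(\deg u<k).
\end{equation}

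Let $s=1/(20\sqrt k)$. A standard complex Gaussian falls in a given disc of radius $s$ with probability at most $s^2$. Splitting off the component of $g^0$ along $Q$, we can write $g/Q=h+\xi'/|Q|_*$, where $\xi'$ is a standard complex Gaussian independent of $h$. Almost surely $h$ has degree $k$, with a pole at every $x_l$, and so it has at most $2k-2$ critical values. With probability at least $1-2ks^2$, the disc of radius $s/|Q|_*$ about $0$ therefore contains neither a critical value of $g/Q$ nor its value at infinity.

On this event the coefficient of $x^k$ in $g$ has modulus $\gtrsim1$. Thus $g$ has $k$ simple roots, and $|z|\lesssim1$ whenever $|g(z)|\le1$. For each root $\zeta$, the function $g/Q$ has an inverse branch on the disc that sends $0$ to $\zeta$ and omits $\infty,x_1,\dots,x_k$. Koebe's theorem says that the image of a disc of radius $r$ about $0$ under an injective holomorphic map $\psi$ contains the disc of radius $r|\psi'(0)|/4$ about $\psi(0)$. Hence
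\begin{equation}\label{eq:koebe}
\frac{|Q(\zeta)|}{|\zeta-x_l|}\lesssim|g'(\zeta)|\quad\text{for all }l,\qquad\text{and so}\qquad|Q(\zeta)|\lesssim|g'(\zeta)| .
\end{equation}
Similarly, by the randomness of $\xi$, with probability at least $1-ks^2$ the polynomial $g$ has no critical value within $s\sqrt\eta$ of $0$. Its inverse branches on this disc are bounded by $2^{O(k)}$, so Cauchy's estimate gives
\begin{equation}\label{eq:deriv}
|g'(\zeta)|\gtrsim\sqrt\eta .
\end{equation}
All these events hold with probability at least $0.95$.

Let $g_\zeta=g/(x-\zeta)$ and $c_\zeta=L(g_\zeta)/g'(\zeta)$. By Lagrange interpolation, $\sum_\zeta c_\zeta p(\zeta)=L(p)$ for $\deg p<k$. Put $u=(Q(\zeta)-Q)/(x-\zeta)$. Fact~\ref{fact:div}(a) gives $\norm{g_\zeta}\lesssim1$ and $\norm u\lesssim1+|Q(\zeta)|$. Since $gu=Q(\zeta)g_\zeta$ on the support of $\mu$,
\[
Q(\zeta)\mu(g_\zeta)=\mu(g^0u)+\sqrt\eta\,\xi\sum_la_l\frac{Q(\zeta)}{x_l-\zeta}.
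\]
Using $\sum|a_l|\le1$ and (\ref{eq:kernel})--(\ref{eq:deriv}), we get
\[
|c_\zeta Q(\zeta)|\lesssim\frac{\eta(1+|Q(\zeta)|)}{|g'(\zeta)|}+\sqrt\eta\lesssim\sqrt\eta .
\]

Let $Z$ be any set of roots that contains those with $|\zeta|\le2$ and excludes those with $|\zeta|>3$. Divide $p=Qq+r$, so that $\norm q,\norm r\lesssim\norm p$ by Fact~\ref{fact:div}(b). Then $\mu(p)=\mu(r)$ is within $\eta\norm r$ of
\[
L(r)=\sum_{\zeta\in Z}c_\zeta p(\zeta)-\sum_{\zeta\in Z}c_\zeta Q(\zeta)q(\zeta)+\sum_{\zeta\notin Z}c_\zeta r(\zeta).
\]
For $|\zeta|>2$ we have $|r(\zeta)|\le2^k\norm r\,|Q(\zeta)|$. So the last two sums are $\lesssim\sqrt\eta\norm p$.
\end{proof}

\subsection{Moving to the real line}

\begin{lemma}\label{lem:real}
From the output of Lemma~\ref{lem:complex} we can compute a complex measure $\nu$ with at most $k$ atoms, all in $[-5,5]$, such that $|\mu(p)-\nu(p)|\lesssim\sqrt\eta\norm p$ for $\deg p\le2k$.
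\end{lemma}

\begin{proof}
For $\zeta\in Z$ and $0\le n\le k$, create the test point $u_{\zeta,n}=\Re\zeta+(n/k)\Im\zeta$ with weight $|c_\zeta|$. For real $x$ we have $|u_{\zeta,n}-x|\le\sqrt2|\zeta-x|$. Therefore
\[
E:=\max_{\zeta,n}|c_\zeta Q(u_{\zeta,n})|\lesssim\sqrt\eta .
\]
Conversely, for any $P$ of degree at most $k$, Lagrange interpolation gives
\begin{equation}\label{eq:lagrange}
|P(\zeta)|\le\sum_{n=0}^k\frac{(\sqrt2k)^k}{n!(k-n)!}|P(u_{\zeta,n})|\lesssim\max_n|P(u_{\zeta,n})| ,
\end{equation}
which is trivial when $\zeta$ is real.

Start with $P_0=1$. Given $P_j$, let $E_j=\max_{\zeta,n}|c_\zeta P_j(u_{\zeta,n})|$, let $t_{j+1}$ be a test point attaining the maximum, and set $P_{j+1}=(x-t_{j+1})P_j$. Stop with $P=P_j$ as soon as $E_j=0$ or $j=k$. If we reach $j=k$, expand $Q=\sum_{j\le k}b_jP_j$ with $b_k=1$. Evaluating at $t_{j+1}$ and multiplying by its weight gives
\[
|b_j|E_j\le E+\sum_{n<j}|b_n|E_n ,
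\]
so $E_k\le2^kE$. In both cases (\ref{eq:lagrange}) gives $|c_\zeta P(\zeta)|\lesssim\sqrt\eta$ for all $\zeta\in Z$.

The roots of $P$ are real and distinct. Let $\nu$ be the measure on them that agrees with $\sum_Zc_\zeta\delta_\zeta$ in degrees below $\deg P$. If $p=Pq+r$ is division with remainder, the two measures differ on $p$ by $\sum_Zc_\zeta P(\zeta)q(\zeta)$. By Fact~\ref{fact:div}(b) this is $\lesssim\sqrt\eta\norm p$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $10k\eta>1$, output $0$. Otherwise let $\Delta=1/(2k+2F)$, choose $t_0$ uniformly in $[-\frac12,\frac12]$, and query $f(t_0+j\Delta)$ for $|j|\le k$. Each answer has expected squared noise at most $\eta^2$. With probability $0.97$, all of them have noise at most $10k\eta$.

Adding zero terms if necessary, assume that $\M$ has $k$ distinct frequencies. Set
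\[
x_l=\tan(\theta_l\Delta/2),\qquad\mu=\sum_la_le^{i\theta_lt_0}(1+x_l^2)^{-k}\delta_{x_l}.
\]
If $x=\tan(\omega/2)$ and $j\le2k$, then $x^j(1+x^2)^{-k}=\sin^j(\omega/2)\cos^{2k-j}(\omega/2)$. This is a trigonometric polynomial in $\omega$ of degree at most $k$, whose coefficients have $\ell_1$ norm at most $1$. So the queries give each $\mu(x^j)$ to within $10k\eta$, and Lemmas~\ref{lem:complex} and~\ref{lem:real} produce a measure $\nu$. Define
\[
\varphi_t(x)=(1+x^2)^k\exp\big(2i(t-t_0)\arctan(x)/\Delta\big).
\]
Then $\M(t)=\mu(\varphi_t)$. We output $\wt\M(t)=\nu(\varphi_t)$, which is $k$-sparse.

Fix $|t|\le1$. Within distance $k\Delta/2\le1/4$ of $[-5,5]$ we have $|\Im\arctan z|\le2|\Im z|$, and hence $|\varphi_t(z)|\lesssim1$. By Cauchy's estimate, $|\varphi_t^{(j)}|/j!\lesssim(1+F/k)^j$ on $[-5,5]$ for $j<2k$. The same bound holds for divided differences of order $j$. By Newton's formula, the polynomial $p$ that interpolates $\varphi_t$ at the atoms of $\mu$ and $\nu$ has degree below $2k$ and $\norm p\lesssim(1+F/k)^{2k}$. Thus
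\[
|\M(t)-\wt\M(t)|=|\mu(p)-\nu(p)|\lesssim(1+F/k)^{2k}\sqrt\eta .\qedhere
\]
\end{proof}

\subsection{Implementation of computations}

The Gram matrix of $|\cdot|_*$ has eigenvalues between $1$ and $\poly(k)/\eta^2$, so $g$ can be sampled to polynomially many bits in polynomial time. On the successful event its leading coefficient is $\gtrsim1$, and its roots are $\lesssim1$ and satisfy (\ref{eq:deriv}). Hence $\poly(k,\log1/\eta)$ bits of $g$ determine every $\zeta$ and $c_\zeta$ to within $\eta$, and a polynomial time root finder \cite{Pan} computes them. Since $|c_\zeta|\lesssim\eta^{-1/2}$, this rounding preserves the conclusions of Lemma~\ref{lem:complex}. Lemma~\ref{lem:real} uses exact rational arithmetic, comparing squared moduli. Its output has polynomial bit length, so the frequencies and coefficients of $\wt\M$ can be rounded to polynomially many bits at an additional error of $\eta$.

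\section{Encoding Partition in Moments}\label{sec:base}

An instance of \textsc{Partition} is a list of positive integers $w_1,\dots,w_N$ with $N\ge2$. It is a \textsc{Yes} instance if $\sum\sigma_jw_j=0$ for some signs $\sigma_j$. The problem is $\mathsf{NP}$-hard \cite{Kar}. Let $\mathsf s$ be the bit length of the instance.

\begin{lemma}\label{lem:base}
In polynomial time we can compute a rational $\beta\in(0,1)$ and a rational linear functional $\lambda$ on polynomials of degree at most $5N$ such that:
\begin{itemize}
\item \textsc{Yes}: $\lambda$ is represented by a real measure $\mu_0$ with at most $3N$ atoms, all in $[0,N+1]$, and total variation at most $1/\beta$.
\item \textsc{No}: $\max_{0\le j\le2N}|\lambda(x^jQ)|\ge\beta\norm Q$ for every real-rooted $Q$ of degree at most $3N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W=\sum w_j$ and $\gamma=(10^4W)^{-N}$. Define $A(u)=3u^2+1-\gamma^2$ and $B(u)=u^3+(3-\gamma^2)u$. For $\sigma=\pm1$,
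\begin{equation}\label{eq:cubic}
B(u)-\sigma A(u)=(u-\sigma)^3-\gamma^2(u-\sigma).
\end{equation}
For a small rational $\tau>0$, put $\tau_j=\tau w_j$ and
\[
g=\prod_{j=1}^N\frac{\tau_j^2}{3}A\Big(\frac{x-j}{\tau_j}\Big),\qquad
h=\prod_{j=1}^N\tau_j^3B\Big(\frac{x-j}{\tau_j}\Big).
\]
These are monic of degrees $2N$ and $3N$. They are coprime, because $A$ and $B$ have disjoint sets of roots, all on the imaginary axis. Let $\lambda(p)$ be the coefficient of $x^{3N-1}$ in $pg^{-1}\bmod h$. Then $\lambda(x^jQ)=0$ for all $j\le2N$ exactly when $Qg^{-1}\bmod h$ has degree at most $N-2$. Among real polynomials of degree at most $3N$, the solutions therefore form the space
\[
V=\{bh+ag:\ b\in\R,\ \deg a\le N-2\}.
\]

Let $\pi_j=\prod_{l\ne j}(j-l)$, and use the coordinates $b$ and $c_j=-a(j)/(3\tau_j\pi_j)$ on $V$. By Lagrange interpolation, the only constraint on them is
\begin{equation}\label{eq:sum}
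\sum_jw_jc_j=0 .
\end{equation}
Suppose $|b|,|c_j|\le1$. Then $\norm a\le2^{\poly(\mathsf s)}\tau$, and expanding $Q=bh+ag$ near $j$ gives
\begin{equation}\label{eq:local}
\Big|\frac{Q(j+\tau_ju)}{\tau_j^3\pi_j^3}-\big(bB(u)-c_jA(u)\big)\Big|\le2^{\poly(\mathsf s)}\tau\qquad(u\in\C,\ |u|\le3).
\end{equation}
Fix $\tau=2^{-\poly(\mathsf s)}$ so that the right side is at most $\gamma^3/4$ and $6\tau W<1$.

\emph{The \textsc{Yes} case.} Take $b=1$ and $c_j=\sigma_j$. By (\ref{eq:cubic}) and (\ref{eq:local}), the values of $Q(j+\tau_ju)$ at $u-\sigma_j=-2\gamma,-\gamma/2,\gamma/2,2\gamma$ alternate in sign. So $Q$ has $3N$ distinct real roots in $[0,N+1]$. Since $\lambda$ vanishes on the multiples of $Q$, it is represented by a measure on these roots, whose weights are the values of $\lambda$ on the Lagrange polynomials. Distinct roots of a rational polynomial of polynomial bit length are at least $2^{-\poly(\mathsf s)}$ apart \cite{Mah}. So the weights are at most $2^{\poly(\mathsf s)}$.

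\emph{The \textsc{No} case.} Suppose a real-rooted $Q$ violates the conclusion. The nonzero singular values of a rational matrix of polynomial bit length are at least $2^{-\poly(\mathsf s)}$. So $Q$ is within $2^{\poly(\mathsf s)}\beta\norm Q$ of an element of $V$, which is nonzero if $\beta$ is small. Rescale so that the coordinates of this element satisfy $\max(|b|,|c_1|,\dots,|c_N|)=1$. Then $\norm Q\le2^{\poly(\mathsf s)}$. For a small enough $\beta=2^{-\poly(\mathsf s)}$, the real-rooted polynomial $Q_j(u)=Q(j+\tau_ju)/(\tau_j\pi_j)^3$ is within $6\gamma^2\le\gamma$, on $|u|\le3$, of
\[
p_j(u)=\frac{b+c_j}2(u-1)^3+\frac{b-c_j}2(u+1)^3 .
\]
The two coefficients have moduli $\alpha=(|b|+|c_j|)/2$ and $r^3\alpha$ for some $r\in[0,1]$. We claim that
\begin{equation}\label{eq:boolean}
\alpha\ge1/4\quad\Longrightarrow\quad\big||b|-|c_j|\big|=2\alpha r^3<1/(5W).
\end{equation}
Assume $r>0$ and, by symmetry, that the first coefficient is the larger. Then $p_j$ vanishes at $u_0=(1+z)/(1-z)$ for one of $z=\pm re^{2\pi i/3}$. We have $|u_0|\le3$ and $|\Im u_0|\ge r/2$. Every real $t$ therefore satisfies $|-1-t|\le(9/r)|u_0-t|$. Multiplying over the roots of $Q_j$,
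\[
1\le8\alpha-\gamma\le|Q_j(-1)|\le(9/r)^{3N}|Q_j(u_0)|\le(9/r)^{3N}\gamma .
\]
This gives $r^3\le729/(10^4W)$ and proves (\ref{eq:boolean}).

Apply (\ref{eq:boolean}) to an index with $\max(|b|,|c_j|)=1$ to get $|b|\ge4/5$. It then applies to every index. With $\sigma_j=\operatorname{sign}c_j$, equation (\ref{eq:sum}) gives $|b|\,|\sum\sigma_jw_j|\le1/5$. The integer $\sum\sigma_jw_j$ must be zero, a contradiction.
\end{proof}

From now on we extend $\lambda$ by setting $\lambda(x^j)=0$ for $j>5N$.

\section{Lower Bound: The Exponent}\label{sec:exp}

Let $\ell\ge2$ be the size of the pad. Put $k_1=\ell+3N$, $d=\ell+8N+1$ and $G=(x-1)^{5N+1}$. For $S=\sum S_jx^j$, define $\tp(S)=\sum_{j\ge\ell-2}|S_j|$. For small $s,\rho>0$, let $L=L_B+L_P$, where
\[
L_B(p)=\rho^{-5N}\lambda\big(p(1+\rho x)\big),\qquad L_P(p)=p[s,2s,\dots,\ell s]
\]
and the brackets denote a divided difference. The letter $K$ denotes quantities bounded by $2^{\poly(\mathsf s,\ell)}$. They may change from line to line, but do not depend on the small parameters being chosen. The functional $L_B$ vanishes on multiples of $G$, and
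\begin{equation}\label{eq:pad}
L_P(x^j)=0\ \ (j<\ell-1),\qquad L_P(x^{\ell-1})=1,\qquad|L_P(x^j)|\le Ks\ \ (\ell\le j\le2d).
\end{equation}

\subsection{Padding the moment problem}

\begin{lemma}\label{lem:padded}
We can choose $s$ and $\rho$, both at least $2^{-\poly(\mathsf s,\ell)}$, such that:
\begin{itemize}
\item \textsc{Yes}: in degrees below $2\ell$, the functional $L$ is represented by a measure with at most $k_1$ atoms, all in $[-2,2]$, and total variation $2^{\poly(\mathsf s,\ell)}$.
\item \textsc{No}: $\max_{0\le j\le5N+2}|L(x^jQ)|\ge s\cdot\tp(GQ)$ for every real-rooted $Q$ of degree at most $k_1$.
\end{itemize}
\end{lemma}

\begin{proof}
We choose in turn $r=\beta/K$, $s=r^{d+1}/K$ and $\rho=s^\ell/K$, each with a sufficiently large $K$.

\emph{The \textsc{Yes} case.} Let $\mu_B$ be $\rho^{-5N}$ times the image of $\mu_0$ under $x\mapsto1+\rho x$. The first $2\ell$ moments of $L'=L-\mu_B$ are within $K\rho$ of those of $L_P$. By (\ref{eq:pad}), the matrix $(L_P(x^{j+j'}))_{0\le j,j'<\ell}$ has determinant $\pm1$. So there is a monic real polynomial $P$ of degree $\ell$ with $L'(x^jP)=0$ for $j<\ell$, and it is within $K\rho$ of $\prod_{j=1}^\ell(x-js)$. This product has modulus at least $(s/4)^\ell$ at the points $js\pm s/4$. Hence $P$ has a real root within $s/4$ of each $js$. In degrees below $2\ell$, $L'$ is represented by a measure on these roots with weights at most $Ks^{-\ell}$. Adding $\mu_B$ gives the required measure.

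\emph{The \textsc{No} case.} Suppose $Q$ violates the conclusion. Let $S=GQ$ and rescale so that $\tp(S)=1$. Then $L_P(S)=L(S)$ and $L_P(xS)=L(xS)$ have modulus at most $Ks$. By (\ref{eq:pad}), $|S_{\ell-1}|,|S_{\ell-2}|\le Ks$. Claim~\ref{cl:two} shows that $S$, and hence $Q$, has $\ell$ roots in $[-r,r]$.

Write $Q=PQ_1$, where $P$ is monic with these $\ell$ roots. Then $\norm{P-x^\ell}\le2^\ell r$, and $Q_1$ is real-rooted of degree at most $3N$. Since $\tp(S)=1$, we have $1/2\le\norm{GQ_1}\le2$. By Fact~\ref{fact:div}(a), $1/K\le\norm{Q_1}\le K$.

For $j\le2N$, let $v_j$ be the Taylor polynomial of degree $5N$ of $(x-1)^j/P$ at $x=1$. Then $\norm{v_j}\le K$, so $|L(Qv_j)|\le Ks$. Also $Qv_j$ is within $Kr$ of $x^\ell Q_1v_j$, so $|L_P(Qv_j)|\le Kr$. Put $\wt Q(x)=Q_1(1+\rho x)$. Since $Qv_j\equiv(x-1)^jQ_1$ modulo $G$,
\[
\rho^{j-5N}|\lambda(x^j\wt Q)|=|L_B(Qv_j)|\le Kr .
\]
As $\norm{\wt Q}\ge\rho^{3N}/K$, we get $|\lambda(x^j\wt Q)|\le Kr\norm{\wt Q}<\beta\norm{\wt Q}$ for all $j\le2N$. This contradicts Lemma~\ref{lem:base}.
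\end{proof}

\subsection{Shrinking the spectrum}

We now fix $s$ and $\rho$, and allow $K$ to depend on them. For small $H>0$, define $\Lambda(q)=L(q(Hx))$ on polynomials $q(\theta)$ of degree at most $2d$.

\begin{claim}\label{cl:graded}
In the \textsc{No} case, for $H\le1/K$ and every real-rooted $q$ of degree at most $k_1$,
\[
\max_{0\le j\le d}|\Lambda(\theta^jq)|\ge H^{\ell+8N+3}\norm q .
\]
\end{claim}

\begin{proof}
Assume $\norm q=1$ and call the maximum $\eps$. We may assume $\eps\le H^\ell$. Let $Q(x)=q(Hx)$ and $\sigma=(\theta-H)^{5N+1}q=\sum\sigma_j\theta^j$. Then $\sigma(Hx)=H^{5N+1}GQ$. So by (\ref{eq:pad}), for $j<\ell$,
\[
\Lambda(\theta^j\sigma)=H^{\ell-1}\big(\sigma_{\ell-1-j}+O(KH)\big).
\]
The left side has modulus at most $K\eps$. Therefore $|\sigma_j|\le KH$ for $j<\ell$. Since $\norm\sigma\ge2^{-d}$, we have $\sum_{j\ge\ell}|\sigma_j|\ge2^{-d-1}$, and hence $\tp(GQ)\ge2^{-d-1}H^{k_1}$. Lemma~\ref{lem:padded} gives $\eps\ge s2^{-d-1}H^{k_1+5N+2}\ge H^{\ell+8N+3}$.
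\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:exp}}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take $\ell=\lceil(8N+4)/\delta\rceil$, $R=k_1^{\lceil1/\delta\rceil}$ and $k=Rk_1$. These are polynomial in $N$, and $k^{1-\delta}<R$. For a large $Z=2^{\poly(\mathsf s)}$, and then a small $H=2^{-\poly(\mathsf s)}$ with $H\le2^{-k^C}$, define
\[
p(t)=\sum_{j\le2d}\Lambda(\theta^j)\frac{(it)^j}{j!},\qquad f(t)=\frac{p(t)}Z\sum_{n=0}^{R-1}e^{int/R},\qquad\eta=H^{2\ell}.
\]

In the \textsc{Yes} case, let $\mu$ be the measure from Lemma~\ref{lem:padded}. By Taylor expansion, $|p(t)-\mu(e^{iHtx})|\le KH^{2\ell}$ on $[-1,1]$. Replacing $p$ by $\mu(e^{iHtx})$ in $f$ gives a $(k,1)$-simple function within $\eta$ of $f$, with frequencies in $[-1,1]$.

In the \textsc{No} case, let $\wt\M$ have fewer than $R(k_1+1)$ frequencies. For some $n$, at most $k_1$ of them are at distance less than $1/(2R)$ from $n/R$. Call these near and the others far. Multiply $f$ and $\wt\M$ by $e^{-int/R}$, so that this center moves to $0$. Let $q$ be the monic polynomial whose roots are the near frequencies, and let
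\[
U(\theta)=\prod_{\omega\text{ far}}(1-\theta/\omega)\prod_{n'\ne n}\Big(1-\frac{R\theta}{n'-n}\Big)^{2d+1}.
\]
For $j\le d$, let $v$ be the Taylor polynomial of degree $2d$ of $\theta^j/U$ at $0$, and set $\Phi=qUv$. All roots of $U$ have modulus at least $1/(2R)$, so $\norm\Phi\le K\norm q$. The operator $\Phi(-i\partial_t)$ annihilates $\wt\M$ and all terms of $f$ except $p/Z$. Thus $y=\Phi(-i\partial_t)(f-\wt\M)$ is a polynomial of degree at most $2d$. Since $\Phi\equiv\theta^jq$ modulo $\theta^{2d+1}$, we have $y(0)=\Lambda(\theta^jq)/Z$.

There is a polynomial $\psi$ of degree at most $2d$ such that $\varphi=(1-4t^2)^{\deg\Phi}\psi$ satisfies $\int_{-1/2}^{1/2}\varphi u=u(0)$ whenever $\deg u\le2d$. It solves a positive definite rational linear system of polynomial size, so $\norm\varphi\le K$. Integration by parts has no boundary terms, and gives
\[
|\Lambda(\theta^jq)|=Z\Big|\int_{-1/2}^{1/2}(f-\wt\M)\,\Phi(i\partial_t)\varphi\Big|\le K\norm q\,\norm{f-\wt\M}_{L^2[-1/2,1/2]} .
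\]
By Claim~\ref{cl:graded}, the last norm exceeds $H^{\ell+8N+4}\ge\eta^{1/2+\delta/2}\ge2^{k^C}\eta^{1/2+\delta}$.
\end{proof}

\section{Lower Bound: The Prefactor}\label{sec:pre}

Fix a rational $\alpha\in(0,1/16]$ with $130\alpha\ln(1/\alpha)\le\delta/100$. Let $m$ be an integer with $\alpha m$ integral, and write $\Gamma$ for quantities bounded by $\exp(O(m^{1/3}))$. We take $m=\poly(\mathsf s)$ sufficiently large in terms of $\delta$, and so large that $n:=8N+1\le m^{1/100}$ and that $1/\beta$ and all $|\lambda(x^j)|$ are at most $\exp(m^{1/3})$. Set
\[
b=\lceil m^{1/4}\rceil,\qquad k=2(m-b)+3N,\qquad T=(2-\alpha)\pi,\qquad H=4^{-\lceil\sqrt m\rceil}.
\]
The hard instance is now the functional $\Lambda$ on power series given by $\Lambda(\theta^j)=H^{j-5N-1/2}\lambda(x^j)$. To define the pad, let
\[
p(\theta)=\prod_{j=1}^b\Big(2\cos\frac{\pi\theta}m-2\cos\frac{\pi(j-1/2)}m\Big),\qquad Q_0(\theta)=\frac{\cos\pi\theta}{p(\theta)}.
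\]
The function $Q_0$ is holomorphic on the square $\Omega=\{|\Re\theta|,|\Im\theta|\le m\}$. Its zeros there are the $2(m-b)$ half-integers with $b<|\theta|<m$, which we call the pad nodes. Define
\begin{equation}\label{eq:f0}
f_0(t)=\frac1{2\pi i}\oint_{\partial\Omega}\Big(\frac1{Q_0(\theta)}+\sum_{j\le5N}\frac{\Lambda(\theta^j)}{\theta^{j+1}}\Big)e^{i\theta t}\,d\theta .
\end{equation}
This is an explicit exponential sum on the pad nodes plus the polynomial $\Lambda(e^{i\theta t})$.

\subsection{The pad is flexible}

\begin{lemma}\label{lem:flex}
In the \textsc{Yes} case, $f_0$ is uniformly within $e^{-\alpha m}$ on $[-T,T]$ of a $k$-sparse function with frequencies in $[-m,m]$ and coefficients of $\ell_1$ norm at most $2^{m^{2/3}}$.
\end{lemma}

\begin{proof}
Let $\mu_B$ be $H^{-5N-1/2}$ times the image of $\mu_0$ under $x\mapsto Hx$. The error left for the pad to absorb is described by
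\[
r(\theta)=\sum_{j>5N}\big(\Lambda(\theta^j)-\mu_B(\theta^j)\big)\theta^{-j-1}.
\]
We construct a function close to $1/Q_0+r$ on $\partial\Omega$ whose only singularities are $2(m-b)$ simple real poles.

Work in the Banach algebra of real Laurent series on $|\theta|=1/4$, with norm $\norm{\sum c_j\theta^j}_A=\sum|c_j|4^{-j}$. Let $\Pi_-$ and $\Pi_+$ keep the negative and the nonnegative powers. We have $\norm r_A\le\Gamma\sqrt H$. Put $g=e^{-\alpha\theta^2/m}$ and $\omega=g/Q_0$. On $|\theta|\le1/3$, each factor of $p$ has modulus between constant multiples of $m^{-2}$ and of $1$. So $Q_0^{\pm1}$ and $\omega^{\pm1}$ are holomorphic there and have norm at most $\Gamma$. Since $\Gamma\sqrt H=o(1)$, the contraction mapping theorem gives a solution of
\[
B=-\Pi_-\big(\omega^{-1}rQ_0\Psi\big),\qquad\text{where }\Psi=1-\Pi_+(B\omega),
\]
with $\norm B_A\le\Gamma\sqrt H$. Multiplication by $\omega$ preserves the range of $\Pi_+$, so
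\begin{equation}\label{eq:cancel}
\Pi_-(B\omega+rQ_0\Psi)=0 .
\end{equation}
Let $w=\Pi_-(B\omega)$. Both $B$ and $w$ are holomorphic outside the circle, with modulus at most $\Gamma\sqrt H$. The function $\Psi$ is holomorphic and zero-free inside the circle, and continues outside as $1+w-B\omega$. So $Q_0\Psi$, which equals $Q_0(1+w)-Bg$ outside, is holomorphic on $\Omega$. Define
\[
R=\frac1{Q_0}+r+\frac{B\omega}{Q_0\Psi}.
\]
By (\ref{eq:cancel}), $R$ continues holomorphically to the inside of the circle. Outside it equals $r+(1+w)/(Q_0\Psi)$. Its poles are therefore among the zeros of $Q_0\Psi$.

Write $\theta=x+iy$. On $\partial\Omega$, and on the circles of radius $1/4$ about the pad nodes, we have $|1/Q_0|\le\Gamma e^{-\pi|y|}$ and $|g|\le e^{\alpha|y|}$. Hence $|\Psi-1|\le1/2$ on these curves. By Rouch\'e's theorem, $Q_0\Psi$ has one zero in each small circle and no others in $\Omega$. By conjugation symmetry these zeros are real. Integrating over the small circles bounds the residues of $R$ by $\Gamma$.

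Now let $\M_0(t)=\mu_B(e^{i\theta t})+\frac1{2\pi i}\oint_{\partial\Omega}Re^{i\theta t}d\theta$. It is $k$-sparse, and its coefficients have $\ell_1$ norm at most $\Gamma H^{-5N-1/2}\le2^{m^{2/3}}$. For $|t|\le T$,
\[
|f_0(t)-\M_0(t)|=\frac1{2\pi}\Big|\oint_{\partial\Omega}\frac{Bg\,e^{i\theta t}}{Q_0^2\Psi}d\theta\Big|
\le\Gamma\sqrt H\max_{\partial\Omega}\exp\Big(\frac{\alpha(y^2-x^2)}m-\alpha\pi|y|\Big)\le e^{-\alpha m}.\qedhere
\]
\end{proof}

\subsection{The pad is rigid}

We change variables to $z=e^{i\pi\theta/m}$. Then $p_0(z)=z^bp(\theta)$ is a polynomial with $p_0(0)=1$. Its roots are the $2b$ solutions of $z^{2m}=-1$ nearest to $1$.

Set $\kappa=\delta\alpha m$, and suppose that a $k$-sparse $\wt\M$ is within $e^{-\kappa/2}$ of $f_0$ in $L^2[-T,T]$. Adding zero terms, assume it has exactly $k$ frequencies $\theta_l$. Define
\[
\zeta_l=e^{i\pi\theta_l/m},\qquad Q=\prod_{l=1}^k(1-z/\zeta_l),\qquad S=(1-z)^{5N+1}Q,\qquad V=p_0S=\sum_jv_jz^j .
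\]
The polynomial $V$ has degree $d=2m+n$ and constant term $1$, and all its roots are on the unit circle.

For a Laurent polynomial $\Phi=\sum\phi_jz^j$ supported on $|j|\le(2-\alpha)m-1$, let $L(\Phi)=\sum\phi_jf_0(\pi j/m)$. By averaging, there is an offset $t_0\in[0,e^{-\kappa/2}]$ such that $|f_0-\wt\M|\le e^{-\kappa/4}$ at all the points $t_0+\pi j/m$. Also $|f_0'|\le2^{m^{2/3}}$ on $[-T,T]$. Consequently
\begin{equation}\label{eq:annihilate}
|L(\Phi)|\le2e^{-\kappa/4}\norm\Phi\qquad\text{whenever $Q$ divides $\Phi$}.
\end{equation}
The residue of $1/Q_0$ at a half-integer is $(i/\pi)z^mp$. Summing over the solutions of $z^{2m}=-1$ in (\ref{eq:f0}) gives
\begin{equation}\label{eq:sample}
L(\Phi)=\Lambda\big(\Phi(e^{i\pi\theta/m})\big)+\frac{2mi}\pi\Big([z^{-m}](p\Phi)-[z^m](p\Phi)\Big),
\end{equation}
where $[z^j]$ extracts a coefficient and $p$ is viewed as a Laurent polynomial in $z$.

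\begin{claim}\label{cl:gap}
Let $J=(1-\alpha)m-1$. Then $|v_j|\le e^{-\sqrt m}$ for $n<j\le J$.
\end{claim}

\begin{proof}
Apply (\ref{eq:annihilate}) and (\ref{eq:sample}) to $\Phi=z^{b-m-j}S$. The term involving $\Lambda$ vanishes, and the two coefficients are $v_j$ and $v_{j+2m}=0$. By Fact~\ref{fact:div}(c), $\norm S\le\Gamma\norm V$. Writing $|v|$ for the Euclidean norm of the coefficients, we get $|v_j|\le e^{-\kappa/5}|v|$ for $n<j\le J$.

The indices with $J<j<d-J$ satisfy $|2j-d|\le2\alpha d$. By Claim~\ref{cl:spread} and the choice of $\alpha$, the other coefficients have Euclidean norm at least $e^{-\kappa/100}|v|$. Since $|v_j|=|v_{d-j}|$, the vector $(v_0,\dots,v_n)$ has norm at least $e^{-\kappa/100}|v|/2$. But $|v_j|\le d^j$, so $|v|\le\Gamma e^{\kappa/100}$. The claim follows.
\end{proof}

Call a root $\zeta$ of $Q$ \emph{near} if $|\zeta-1|\le1/m$, and \emph{far} otherwise. Let $Q_{\rm far}=\prod_{\zeta\text{ far}}(1-z/\zeta)$. The next lemma says that no atom of the pad can be moved next to the hard instance.

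\begin{lemma}\label{lem:rigid}
The polynomial $Q$ has at most $3N$ near roots. Moreover $\norm Q\le\Gamma$ and $|Q_{\rm far}(1)|\ge1/\Gamma$.
\end{lemma}

\begin{proof}
We first compare $V$ with its truncation $u=\sum_{j\le n}v_jz^j=\prod_{l=1}^n(1-y_lz)$, where some $y_l$ may be zero. Let $P=-zV'/V$. Its Taylor coefficients are power sums of $d$ numbers of modulus one, so they are at most $d$ in modulus. Consider
\[
E=uP+zu'=-(V-u)P-z(V-u)'.
\]
By the second expression and Claim~\ref{cl:gap}, the coefficients of $E$ up to order $J$ are at most $2d^2e^{-\sqrt m}$. By the first, the remaining ones are at most $2d^{n+1}$. Put $s=m^{-19/20}$. It follows that $|E(z)|\le\exp(-m^{1/20}/3)$ for $|z|\le1-s$.

Choose $\rho\in[1-2s,1-s]$ at distance at least $s/(2n+2)$ from every $1/|y_l|$. On $|z|=\rho$ we have $|u|\ge m^{-2n}$, and hence $|P+zu'/u|\le1/2$. The mean of $P+zu'/u$ on this circle is the number of roots of $u$ inside it, so there are none. Thus $|y_l|\le1/\rho$ for all $l$. By the Schwarz lemma and integration from $0$,
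\begin{equation}\label{eq:compare}
|P+zu'/u|\le1/2\quad\text{and}\quad1/2\le|V/u|\le2\qquad(|z|\le\rho).
\end{equation}
In particular $|v_j|\le2^{n+1}\rho^{-d}\le\Gamma$ for all $j$. Fact~\ref{fact:div}(c) now gives $\norm Q\le\Gamma$.

Next we count roots with the Poisson kernel. Let $h=m^{-9/10}$ and $x=1-h$. Since $|1-y_lx|\ge h-2s$, (\ref{eq:compare}) gives $|V(x)|\ge1/\Gamma$ and
\[
\sum_{V(\zeta)=0}\frac{1-x^2}{|\zeta-x|^2}=d+2\Re P(x)\le2m+n+1+\frac{2n}{h-2s}.
\]
The same kernel summed over all solutions of $\zeta^{2m}=-1$ equals $2m(1-x^{2m})/(1+x^{2m})=2m-o(1)$. We have
\begin{equation}\label{eq:dist}
|\zeta-x|^2=h^2+x|\zeta-1|^2\qquad(|\zeta|=1),
\end{equation}
so the solutions that are not roots of $p_0$ contribute $O(hm^2/b)$. Subtract the contribution of the roots of $p_0$ and multiply by $h^2/(1-x^2)=h/(2-h)$. This leaves
\[
\sum_{S(\zeta)=0}\frac{h^2}{|\zeta-x|^2}\le n+O\big(nh+ns/h+h^2m^2/b\big)=n+o(1).
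\]
The factor $(1-z)^{5N+1}$ contributes exactly $5N+1$. Therefore
\begin{equation}\label{eq:count}
\sum_{Q(\zeta)=0}\frac{h^2}{|\zeta-x|^2}\le3N+o(1).
\end{equation}
By (\ref{eq:dist}), each near root contributes at least $1-m^{-1/5}$. So there are at most $3N$ of them.

For a far root let $e_\zeta=h^2/|\zeta-1|^2\le m^{1/5}$. Its term in (\ref{eq:count}) is at least $e_\zeta/(2m^{1/5})$, so $\sum e_\zeta\le m^{1/3}$. By (\ref{eq:dist}), $|\zeta-x|^2\le\exp(e_\zeta)|\zeta-1|^2$. Hence
\[
|Q_{\rm far}(1)|\ge|Q_{\rm far}(x)|/\Gamma\ge2^{-2b-n}|V(x)|/\Gamma\ge1/\Gamma .\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:pre}}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
We first show that in the \textsc{No} case the function $\wt\M$ above cannot exist. Write the near roots as $e^{i\pi\vartheta_l/m}$ with $|\vartheta_l|\le1/2$, and let $q(\theta)=\prod_l(\theta-\vartheta_l)$. This is monic and real-rooted of degree at most $3N$. For $j\le2N$ consider
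\[
z\longmapsto\frac{z^m\theta^jq(\theta)}{Q(z)},\qquad\theta=\frac m{i\pi}\log z .
\]
On the disc $|z-1|\le m^{-3}$, each quotient $(\theta-\vartheta_l)/(z-e^{i\pi\vartheta_l/m})$ is holomorphic with modulus at most $m$. Also $|Q_{\rm far}(z)|\ge|Q_{\rm far}(1)|/2$ there. By Lemma~\ref{lem:rigid}, the displayed function is holomorphic and bounded by $\Gamma$ on the disc. Its Taylor polynomial $\psi$ of degree $5N$ at $z=1$ therefore has $\norm\psi\le\Gamma$.

Let $\Phi=z^{-m}Q\psi$. It is supported on exponents in $[-m,m]$, has $\norm\Phi\le\Gamma$, and satisfies $\Phi(e^{i\pi\theta/m})=\theta^jq(\theta)+O(\theta^{5N+1})$. By (\ref{eq:annihilate}) and (\ref{eq:sample}), $|\Lambda(\theta^jq)|\le\Gamma$. On the other hand, Lemma~\ref{lem:base} applied to $q(Hx)$ gives
\[
\max_{j\le2N}|\Lambda(\theta^jq)|\ge H^{-3N-1/2}\beta\norm{q(Hx)}\ge\beta H^{-1/2}\ge\beta2^{\sqrt m},
\]
a contradiction.

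Finally, let $f(t)=2^{-\lceil m^{2/3}\rceil}f_0(Tt)$ and $\eta=2^{-\alpha m}$. In the \textsc{Yes} case, Lemma~\ref{lem:flex} gives a $(k,1)$-simple function within $\eta$ of $f$, with frequencies of modulus at most $Tm\le4k$. In the \textsc{No} case, the distance from $f$ to any $k$-sparse function is more than
\[
T^{-1/2}2^{-\lceil m^{2/3}\rceil}e^{-\delta\alpha m/2}\ge\eta^{3\delta/4}.
\]
Since $k\le2m$, this is at least $2^{ck}\eta^\delta$ with $c=\delta\alpha/8$.
\end{proof}

\section{Basic Tools}\label{sec:tools}

\subsection{Polynomial division}

\begin{fact}\label{fact:div}
\begin{enumerate}
\item[(a)] $\norm p\norm q\le2^{\deg(pq)}\norm{pq}$.
\item[(b)] Let $P$ be monic of degree at most $k$, with roots of modulus at most $5$. If $\deg p\le2k$, the quotient and remainder of $p$ by $P$ have norm at most $2^{O(k)}\norm p$.
\item[(c)] If $|\zeta|=1$ and $p(\zeta)=0$, then $\norm{p/(1-z/\zeta)}\le\deg(p)\norm p$.
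\end{enumerate}
\end{fact}

\begin{proof}
For (a), the Mahler measure $M$ is multiplicative and satisfies $M(p)\le\norm p\le2^{\deg p}M(p)$. For (b), the first $2k+1$ coefficients of the expansion of $1/P$ at infinity are $2^{O(k)}$. For (c), expanding the geometric series shows that each coefficient of the quotient is at most $\norm p$.
\end{proof}

\subsection{Real-rooted polynomials}

\begin{claim}\label{cl:two}
There is $C_d=2^{\poly(d)}$ with the following property. Let $0<r<1$ and $2\le\ell\le d$. Let $S$ be real-rooted of degree at most $d$, with $\sum_{j\ge\ell-2}|S_j|=1$ and $|S_{\ell-2}|,|S_{\ell-1}|\le r^{d+1}/C_d$. Then $S$ has at least $\ell$ roots in $[-r,r]$.
\end{claim}

\begin{proof}
Let $a=r/(3d)^d$ and $P=S^{(\ell-2)}$. Then $P$ is real-rooted, $\norm P\ge1$, and $|P(0)|,|P'(0)|\le d!\,r^{d+1}/C_d$. A real-rooted $U$ of degree at most $d$ with no root in $[-a,a]$ satisfies
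\[
|U(0)|\ge(a/2)^d\norm U,\qquad|U'(0)/U(0)|\le d/a .
\]
For large $C_d$, this shows that $P$ has a root $t\in[-a,a]$. If it is the only one, write $P=(x-t)U$. Then $\norm U\ge1/2$ and $U(0)=P'(0)-P(0)U'(0)/U(0)$, which again contradicts the display. So $P$ has two roots in $[-a,a]$.

It remains to show that if $Y$ is real-rooted of degree at most $d$, and $Y'$ has $j\ge2$ roots in an interval $[-e,e]$, then $Y$ has $j+1$ roots in $[-3de,3de]$. Take consecutive roots $c_1,\dots,c_j$ of $Y'$ in $[-e,e]$. They interlace with consecutive roots of $Y$, say $t_0\le c_1\le t_1\le\dots\le c_j\le t_j$. Only $t_0$ and $t_j$ can lie outside $[-e,e]$. If $t_0<t_1$, then $t_0<c_1<t_1$, and the identity $\sum_{Y(t)=0}1/(c_1-t)=0$ gives $1/(t_1-c_1)\le d/(c_1-t_0)$. Thus $c_1-t_0\le2de$. The same argument applies to $t_j$.
\end{proof}

\subsection{Polynomials with roots on the unit circle}

\begin{claim}\label{cl:spread}
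Let $V=\sum v_jz^j$ have degree $d\ge1$ and all its roots on the unit circle. Let $0<a\le1/8$ and $q=\lceil16a^2d\rceil$. Then
\[
\sum_{|2j-d|>ad}|v_j|^2\ge a^{2q}\sum_j|v_j|^2 .
\]
\end{claim}

\begin{proof}
Assume $V$ is monic with roots $\zeta_l$. For real $y$ and $\phi$,
\[
e^{-dy}|V(e^{y+i\phi})|^2=\prod_{l=1}^d\big(|e^{i\phi}-\zeta_l|^2+2\cosh y-2\big).
\]
The series $2\cosh y-2=y^2+\cdots$ has nonnegative coefficients, and $|e^{i\phi}-\zeta_l|^2\le4$. So the coefficient of $y^{2q}$ in the product is at least $\binom dq4^{-q}|V(e^{i\phi})|^2$. The average of the left side over $\phi$ is $\sum_j|v_j|^2e^{(2j-d)y}$. Therefore
\[
\frac{\sum_j|v_j|^2(2j-d)^{2q}}{\sum_j|v_j|^2}\ge(2q)!\binom dq4^{-q}\ge\Big(\frac{qd}8\Big)^q\ge2(ad)^{2q}.
\]
The indices with $|2j-d|\le ad$ contribute at most $(ad)^{2q}$ to this ratio. The others have $|2j-d|\le d$, and the claim follows.
\end{proof}

\end{document}
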